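# Sharp Rates for Robust Average-Reward Markov Decision Processes with Divergence Balls of Any Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case average reward of a robust Markov decision process (MDP) can be approximated by sending the discount factor $\gamma$ to $1$, or by running robust value iteration with increasing discount factors. When every kernel in the uncertainty set is unichain, the discounted error is $O(1-\gamma)$. A divergence ball can lose this property as soon as its radius allows transitions to be deleted. We determine what then happens to the error, for every nominal MDP and every radius. For $\phi$-divergence balls, we prove that the error is $O\big(\sqrt{\phi(0)-\phi(1-\gamma)}\big)$ and that a three-state example attains this order. For Kullback–Leibler balls, we prove that exactly four behaviors occur: after $n$ iterations the error is $O(1/n)$, $\Theta(\log n/n)$, $\Theta(\log^2 n/n)$ or $\Theta(\sqrt{\log n/n})$. A criterion on the worst-case recurrent classes decides which one holds. A similar criterion decides whether the robust Bellman equation has a solution, which can fail on a whole interval of radii.

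## 1 Introduction

A robust MDP replaces the transition kernel of an ordinary MDP by an uncertainty set, and evaluates each policy at the least favorable kernel in that set (Iyengar 2005; Nilim and El Ghaoui 2005). We think of the kernel as chosen by an opponent, called nature. A common uncertainty set is a ball in a statistical divergence around a nominal kernel. For systems that run for a long time, the natural objective is the worst-case average reward, or *robust gain*.

Wang, Velasquez, Atia, Prater-Bennette and Zou (2023) gave two ways to compute it. Their limit approach approximates the robust gain by the normalized discounted value, and runs robust value iteration (VI) with discount factors $(t+1)/(t+2)$. Their direct approach solves a robust Bellman equation. Both assume that every kernel in the uncertainty set is unichain under every policy.

For a Kullback–Leibler (KL) ball, this assumption restricts the radius $R$, because nature can confine a transition to any set of nominal probability at least $e^{-R}$. The KL experiment of Wang et al. has 20 states, 30 actions, random nominal rows and $R=0.8>\log 2$. Split its states into two halves, and suppose the rows are independent with exchangeable entries. With probability at least $1-20\cdot2^{-30}$, every state has an action that keeps at least half of its mass in that state's own half. Nature can then disconnect the halves, so the unichain assumption fails.

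This raises the question we study: *how accurate is the limit approach once the radius is large enough for nature to break the chain apart?*

### 1.1 Challenges and Contributions

Suppose nature spends part of its divergence budget to keep the process inside a set. Letting the process escape with a small probability $\epsilon$ frees some of that budget. Nature can use it to lower the reward inside the set by much more than $\epsilon$. The relevant kernels are therefore nearly reducible, and their deviation matrices have no uniform bound. Our results quantify this effect.

- **We find the sharp worst-case rate for $\phi$-divergence balls.** With $\lambda=1-\gamma$, it is $\sqrt{\lambda}$ for $\chi^2$, $\sqrt{\lambda\log(1/\lambda)}$ for KL and $\lambda^{1/4}$ for squared Hellinger. The order does not worsen with the number of states. We also show that nature always has an optimal stationary kernel.

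- **We classify every KL instance.** Each instance has one of four types, which gives the order of both the discounted error and the error of robust VI. In one type, robust VI is slower by a factor $\log n$ than the discounted value it is designed to track. That lower bound must hold against time-dependent policies, so it does not follow from policy evaluation.

- **We determine when the direct approach has a solution for KL balls.** The Bellman equation is solvable for almost every reward function, at every radius. However, a fixed five-state example with an aperiodic unichain nominal kernel has no solution for any $R\in[\log2,\log4)$.

### 1.2 Related Work

**Robust average-reward MDPs.** Tewari and Bartlett (2007) used increasing discount factors for interval sets. For polytopes, the $O(1/n)$ rate follows from Kohlberg (1980). Grand-Clément, Petrik and Vieille (2023) proved that normalized discounted values converge for all compact $(s,a)$-rectangular sets, and that a worst-case kernel need not exist. Wang and Atia (2026) added convergence of finite-horizon values for all such sets. These general convergence theorems give no rate.

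**Bellman equations beyond unichain models.** Wang and Si (2025) treat constant gains under communication conditions. Lu, Chen and Si (2026) cover divergence balls around weakly communicating MDPs when the radius is too small to delete a transition. The closest work is Wang and Atia (2026), who formulate the multichain equation used below. Extending Schweitzer (1985), they characterize its solvability through a uniform bound on the biases of all gain-attaining kernels. They give sufficient conditions such as polytopic sets or a support gap, a compact example with no solution, and compact examples on which their gain estimator has an arbitrarily small convergence exponent. To our knowledge, sharp rates for divergence balls of arbitrary radius were not known.

**Techniques.** The decomposition into end components is classical (Bather 1973; de Alfaro 1997). The restriction of nature to finitely many rows in Appendix B is an idea of Grand-Clément et al. (2023). The use of two barriers in Appendix E follows Wang and Atia (2026). Our $\log n$ correction resembles the polynomial factor in powers of a reducible nonnegative matrix whose blocks have equal spectral radius (Rothblum 1975).

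## 2 Preliminaries and Problem Model

**Robust MDPs.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, and $r(s,a)\in[0,1]$. The uncertainty set is $\mathcal P=\bigotimes_{s,a}\mathcal P_s^a$, and elements of $\mathcal P^a_s\subseteq\Delta(\mathcal S)$ are called *rows*. Let $\Pi$ be the set of deterministic stationary policies and $\|\cdot\|$ the supremum norm. Vector inequalities, and sums of a vector and a scalar, are taken coordinatewise. Put
$$\sigma_s^a(v)=\min_{p\in\mathcal P_s^a}p^\top v,\qquad \mathbf Tv(s)=\max_a\{r(s,a)+\sigma_s^a(v)\},$$
and define $\mathbf T_\pi$ by taking $a=\pi(s)$.

Throughout, $\lambda=1-\gamma$. The robust discounted values are the solutions of $V_\gamma=\mathbf T(\gamma V_\gamma)$ and $V^\pi_\gamma=\mathbf T_\pi(\gamma V^\pi_\gamma)$. For each $\gamma$, a greedy policy $\pi\in\Pi$ satisfies $V^\pi_\gamma=V_\gamma$.

Let $g^\pi_{\mathsf P}=\mathsf P^\pi_*r_\pi$ be the gain of $\pi$ under the kernel $\mathsf P$, where $\mathsf P^\pi_*$ is the Cesàro limit matrix. Define, coordinatewise,
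$$g^\pi=\inf_{\mathsf P\in\mathcal P}g^\pi_{\mathsf P},\qquad g^*=\max_{\pi\in\Pi}g^\pi .$$
A policy is *optimal* if $g^\pi=g^*$. We use two known results. Both allow real rewards and state-dependent action sets.

**Fact 1** (Grand-Clément et al. 2023; stated statewise in Wang and Atia 2026, Theorems 3.1 and 3.2). *For nonempty compact row sets, $\lambda V^\pi_\gamma\to g^\pi$ and $\lambda V_\gamma\to g^*$ as $\gamma\to1$, and some $\pi\in\Pi$ is optimal.*

**Fact 2** (Kohlberg 1980). *For finite row sets, there are vectors $\chi,v$ with $\mathbf T(t\chi+v)=(t+1)\chi+v$ for all $t\ge0$.*

In Fact 2 we have $\chi=g^*$, by Fact 1 and Lemma 1 below. Taking limits in the discounted equations gives
$$g^\pi(s)=\sigma_s^{\pi(s)}(g^\pi),\qquad g^*(s)=\max_a\sigma^a_s(g^*).\tag{1}$$
Actions attaining this maximum are *conserving*, and they form the set $\mathcal A^*(s)$. A policy is conserving if all its actions are. Optimal policies are conserving.

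**Divergence balls.** Given nominal rows $q_s^a$ and radii $R_s^a>0$, we take
$$\mathcal P^a_s=\{p\ll q^a_s: D_\phi(p\|q^a_s)\le R^a_s\},\qquad D_\phi(p\|q)=\sum_{x:\,q(x)>0}q(x)\,\phi\!\left(\frac{p(x)}{q(x)}\right).$$

**Assumption 1.** *The function $\phi:[0,\infty)\to\mathbb R$ is continuous, is $C^2$ on $(0,\infty)$ with $\phi''>0$, and is normalized by $\phi(1)=\phi'(1)=0$.*

We assume nothing about the nominal kernel or the size of the radii. Define
$$b(\epsilon)=\phi(0)-\phi(\epsilon).$$
This function is concave and $b(0)=0$. On $[0,1]$ it is increasing and satisfies $b(\epsilon)\ge\phi(0)\epsilon$, where $\phi(0)>0$.

| Divergence | $\phi(z)$ | $b(\epsilon)$ |
|---|---|---|
| $\chi^2$ | $(z-1)^2$ | $2\epsilon-\epsilon^2$ |
| KL | $z\log z-z+1$ | $\epsilon\log(e/\epsilon)$ |
| Squared Hellinger | $(\sqrt z-1)^2$ | $2\sqrt\epsilon-\epsilon$ |

By Jensen's inequality, $q(\cdot\,|E)$ is the unique minimizer of $D_\phi(\cdot\|q)$ among rows supported in $E$. We call $E$ *critical* for $(s,a)$ if $q^a_s(E)>0$ and $D_\phi(q^a_s(\cdot\,|E)\|q^a_s)=R^a_s$. Confining the transition to a critical set uses the entire budget. For KL, the condition is $q_s^a(E)=e^{-R^a_s}$.

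**Robust VI.** Algorithm 2 of Wang et al. (2023) starts from $U_0=0$ and sets
$$U_{t+1}(s)=\max_a\{(1-\gamma_t)r(s,a)+\gamma_t\sigma^a_s(U_t)\},\qquad\gamma_t=\frac{t+1}{t+2}.$$
Multiplying by $t+2$ shows that $U_n=\mathbf T^n0/(n+1)$. Evaluation of a deterministic policy is the case of a single action.

## 3 Limit Approach for Divergence Balls

We first show that the worst case is attained.

**Theorem 1 (Stationary worst case).** *Under Assumption 1, every $\pi\in\Pi$ has a kernel $\mathsf P\in\mathcal P$ with $g^\pi_{\mathsf P}=g^\pi$. Moreover, a single kernel $\mathsf P^\circ\in\mathcal P$ satisfies $g^\pi_{\mathsf P^\circ}\le g^*$ for all $\pi\in\Pi$.*

This controls the error from above. The next theorem also controls it from below.

**Theorem 2 (Sharp worst-case rate).** *Under Assumption 1, there is a constant $K$ such that, for all $\lambda\in(0,1]$ and $n\ge1$,*
$$-K\sqrt{b(\lambda)}\le\lambda V_\gamma-g^*\le K\lambda,\qquad -K\sqrt{b(1/n)}\le U_n-g^*\le K/n.$$
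*For every such $\phi$, there is an instance with three states and one action whose errors are $\Theta(\sqrt{b(\lambda)})$ and $\Theta(\sqrt{b(1/n)})$.*

To reach accuracy $\varepsilon$, robust VI therefore needs in the worst case order $\varepsilon^{-2}$ iterations for $\chi^2$, $\varepsilon^{-2}\log(1/\varepsilon)$ for KL and $\varepsilon^{-4}$ for squared Hellinger.

**Remark 1.** The errors are $O(\lambda)$ and $O(1/n)$ in each of two cases:

1. Some optimal policy has an irreducible nominal chain. This covers the KL experiment discussed in the introduction.
2. The slope $\phi'(0+)$ is finite, as for $\chi^2$, and no set is critical.

We now turn to KL balls, for which we can classify individual instances. Fix $\pi\in\Pi$. A *worst class* of $\pi$ is a set $B$ together with an irreducible stochastic matrix $Q$ on $B$ such that its rows satisfy $p_s\in\mathcal P_s^{\pi(s)}$ and its stationary mean reward equals $g^\pi$ on $B$. Its bias $f$ solves $g^\pi+f=r_\pi+Qf$ on $B$ and is unique up to a constant.

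**Definition 1.** A *leak* of $\pi$ consists of a worst class $(B,Q)$, a state $s\in B$ and a state $y\notin B$, such that $q_s^{\pi(s)}(y)>0$ and $f$ is not constant on the support of $p_s$. The leak is

- *free* if $g^\pi(y)=g^\pi(s)$;
- *critical* if $B$ is critical for $(s,\pi(s))$.

Its *weight* is $\mathbf 1\{\text{free}\}+2\cdot\mathbf 1\{\text{critical}\}$. The *type of $\pi$* is the largest weight of its leaks, or $0$ if it has none. The *type of the robust MDP* is the smallest type of an optimal policy.

Opening a leak with probability $\epsilon$ lets nature lower the mean reward in $B$ by order $b(\epsilon)$, or by order $\sqrt{b(\epsilon)}$ if the leak is critical. A free leak costs nature nothing in long-run gain.

**Theorem 3 (Four regimes).** *For KL balls, the errors as $\lambda\to0$ and $n\to\infty$ are determined by the type of the robust MDP as follows. All four types occur.*

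| Type | $\lVert\lambda V_\gamma-g^*\rVert$ | $\lVert U_n-g^*\rVert$ |
|---|---|---|
| 0 | $O(\lambda)$ | $O(1/n)$ |
| 1 | $\Theta(\lambda\log(1/\lambda))$ | $\Theta(\log n/n)$ |
| 2 | $\Theta(\lambda\log(1/\lambda))$ | $\Theta(\log^2n/n)$ |
| 3 | $\Theta(\sqrt{\lambda\log(1/\lambda)})$ | $\Theta(\sqrt{\log n/n})$ |

No other order arises, however many recurrent classes are nested or placed in series. Types 1 and 2 have discounted errors of the same order, so the discounted rate does not determine the rate of robust VI.

## 4 Direct Approach for KL Balls

Without the unichain assumption, the gain depends on the initial state. The corresponding Bellman equation (Wang and Atia 2026) is
$$g^*(s)+h(s)=\max_{a\in\mathcal A^*(s)}\ \min_{p\in\mathcal P^a_s:\ p^\top g^*=g^*(s)}\{r(s,a)+p^\top h\}.\tag{2}$$
For constant $g^*$, this is the optimality equation of Wang et al. (2023).

**Theorem 4 (Solvability).** *For KL balls, (2) has a solution if and only if some optimal policy has no free leak. For any fixed nominal kernel and radii, and Lebesgue-almost every reward function, no policy has a free leak.*

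Types 0 and 2 are thus the only ones for almost every reward function, and type 2 requires a critical set. Fast rates are nevertheless not uniform. For fixed $n$, the quantity $n\|U_n-g^*\|$ is continuous in the rewards. Hence the constant in an $O(1/n)$ bound must diverge as the rewards approach an instance of positive type.

## 5 Examples

Write $e_x$ for the unit mass at $x$.

**A three-state model.** Take states $1,2,3$ with rewards $0,1,\frac12$. State 3 is absorbing, $q_1=q_2=(\frac14,\frac14,\frac12)$, and $R=\frac12(\phi(0)+\phi(2))$. The set $\{1,2\}$ is critical, so the only feasible row supported in it is $(\frac12,\frac12,0)$. Every recurrent class has mean reward $\frac12$, and $g^*\equiv\frac12$.

For small $\epsilon,\delta>0$, the row $(\frac{1-\epsilon}2+\delta,\frac{1-\epsilon}2-\delta,\epsilon)$ has divergence at most
$$\tfrac12\phi(2-2\epsilon)+K\delta^2+\tfrac12\phi(2\epsilon)\le R+K\delta^2-\tfrac12b(\epsilon).$$
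It is therefore feasible for $\delta=c\sqrt{b(\epsilon)}$ with a small constant $c$. If nature uses it at states 1 and 2, the expected reward at time $t\ge1$ from state 1 is $\frac12-\delta(1-\epsilon)^{t-1}$. Taking $\epsilon=\lambda$ or $\epsilon=1/n$ proves the sharpness claim of Theorem 2.

**Two identical stages.** Take states $1,\dots,5$ with rewards $0,1,0,1,1$, a common KL radius $R$, and
$$q_1=q_2=\tfrac14e_1+\tfrac14e_2+\tfrac12e_3,\qquad q_3=q_4=\tfrac14e_3+\tfrac14e_4+\tfrac12e_5,\qquad q_5=e_5.$$
The nominal chain is aperiodic and unichain. If $R<\log2$ or $R\ge\log4$, all worst classes are singletons, so the type is 0.

If $\log2\le R<\log4$, the worst classes are $\{1,2\}$, $\{3,4\}$ and $\{5\}$. The first two have the same gain, which lies in $(0,\frac12]$, and their bias is $r$. The leaks from $\{1,2\}$ to 3 are free, and those from $\{3,4\}$ to 5 are not. They are critical exactly when $R=\log2$. Consequently:

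- the type is 1 for $\log2<R<\log4$, which includes $R=0.8$;
- the type is 3 for $R=\log2$;
- the type is 2 for $R=\log 2$ if states 1 and 2 are deleted.

By Theorem 4, the five-state model has no Bellman solution for any $R\in[\log2,\log4)$.

## 6 Conclusion

For divergence balls of arbitrary radius, the worst-case accuracy of the limit approach is governed by the behavior of $\phi$ at zero. For KL balls, two properties of the worst-case recurrent classes, freeness and criticality of their leaks, determine the rate of every instance and the solvability of its Bellman equation. Our constants depend on the instance, and we have not optimized them. The instance-by-instance classification is proved only for KL.

## Appendix A: Auxiliary Lemmas

The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the instance, but not on $\lambda,n,t,M,\epsilon$ or $\delta$. Put
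$$X_n=\mathbf T^n0-ng^*,\qquad Y_\lambda=V_\gamma-g^*/\lambda.$$
Then $U_n-g^*=(X_n-g^*)/(n+1)$ and $\lambda V_\gamma-g^*=\lambda Y_\lambda$.

**Lemma 1 (Comparison).** *If $\mathbf T(tg+u)\ge(t+1)g+u-\eta(t)$ for all real $t\ge0$, with $\eta(t)\ge0$, then*
$$\mathbf T^n0\ge ng-2\|u\|-\sum_{t=0}^{n-1}\eta(t),\qquad V_\gamma\ge\frac g\lambda-2\|u\|-\frac{\eta(\gamma/\lambda)}\lambda.$$
*If instead $\mathbf T(tg+u)\le(t+1)g+u$ for all $t\ge 0$, then $\mathbf T^n0\le ng+2\|u\|$ and $V_\gamma\le g/\lambda+2\|u\|$.*

*Proof.* The operator $\mathbf T$ is monotone and commutes with adding constants. The first bound follows by induction from $0\ge u-\|u\|$.

For the second, put $t=\gamma/\lambda$ and $W=g/\lambda+u$. Since $\gamma W\ge tg+u-\lambda\|u\|$, we have $\mathbf T(\gamma W)\ge W-\lambda k$ with $k=\|u\|+\eta(t)/\lambda$. Hence $\mathbf T(\gamma(W-k))\ge W-k$, and iterating gives $V_\gamma\ge W-k$. The upper bounds are symmetric. ∎

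**Lemma 2 (The benefit of leaving a set).** *Consider a $\phi$-divergence ball with center $q$ and radius $R$ that contains a row supported in $E$. Let $\sigma^E(h)$ be the minimum of $p^\top h$ over such rows. For every vector $h$ there is $L>0$ such that every $p$ in the ball satisfies*
$$p^\top h\ge\sigma^E(h)-L\,\omega(p(E^c)).$$
*This holds with $\omega=\sqrt b$, and also with $\omega=b$ if $E$ is not critical.*

*Proof.* Put $\epsilon=p(E^c)$. By enlarging $L$ we may assume $\epsilon\le\frac12$. Since $\epsilon\le Kb(\epsilon)$ and $b(\epsilon)\le K\sqrt{b(\epsilon)}$, it suffices to find a feasible row supported in $E$ within distance $K\omega(\epsilon)$ of $p'=p(\cdot\,|E)$.

Let $q_{\min}$ be the smallest positive entry of $q$. All likelihood ratios lie in $[0,1/q_{\min}]$. When $p$ is replaced by $p'$, the terms of $D_\phi$ in $E$ increase by at most $\phi'(1/q_{\min})\epsilon$ in total. By concavity of $b$, each term outside $E$ increases by
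$$q(x)\,b\big(p(x)/q(x)\big)\le b(p(x))\le b(\epsilon).$$
Thus $D_\phi(p'\|q)\le R+Kb(\epsilon)$.

Let $\bar q=q(\cdot\,|E)$. If $E$ is not critical, then $D_\phi(\bar q\|q)<R$. By convexity, mixing $p'$ with a weight $O(b(\epsilon))$ of $\bar q$ gives a feasible row.

If $E$ is critical, put $z_0=1/q(E)$. Assumption 1 gives $\phi(z)-\phi(z_0)-\phi'(z_0)(z-z_0)\ge c(z-z_0)^2$ on $[0,1/q_{\min}]$. Apply this at $z=p'(x)/q(x)$ and sum over $x\in E$ with weights $q(x)$. The linear terms cancel, so
$$c\|p'-\bar q\|_1^2\le D_\phi(p'\|q)-R\le Kb(\epsilon).$$
Hence $\bar q$ is the required row. ∎

Define $\ell_\omega(m)=\max_{0\le\epsilon\le1}\{L\omega(\epsilon)-m\epsilon\}$, which is nonnegative and nonincreasing. Suppose $w\ge h$ on $E$ and $w\ge h+m$ on $\operatorname{supp}q\setminus E$. By Lemma 2, the minimum $\sigma(w)$ of $p^\top w$ over the ball satisfies
$$\sigma(w)\ge\sigma^E(h)-\ell_\omega(m).\tag{3}$$
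Concavity and monotonicity give $\omega(\epsilon)\le\omega(\lambda)(1+\epsilon/\lambda)$. Hence
$$\ell_\omega(m)\le L\omega(\lambda)\quad\text{whenever } m\ge L\omega(\lambda)/\lambda,\tag{4}$$
and in particular $\ell_\omega(m)\to0$ as $m\to\infty$. For KL and $m\ge2$,
$$\ell_b(m)=Le^{-m/L},\qquad \ell_{\sqrt b}(m)\le K\frac{\log m}m.\tag{5}$$
The first formula follows by differentiation. The second follows from the same calculation and $L\sqrt b\le L^2/(4A)+Ab$, with $A=m/(2\log m)$.

We next decompose the state space. Let $(\mathcal F_s)_{s\in I}$ be nonempty compact sets of rows on a finite set $I$, and let $N_s$ be the union of the supports in $\mathcal F_s$. Call the family *upward closed* if, whenever $p\in\mathcal F_s$ and $\operatorname{supp}p\subseteq E\subseteq N_s$, some row of $\mathcal F_s$ has support exactly $E$.

An *end component* is a set that is a recurrent class for some choice of one row at each state. In an upward closed family, the union of two intersecting end components is again one: at each of its states, use a row whose support is the intersection of $N_s$ with the union. The maximal end components are therefore disjoint, and we call them *components*. An *exit* of a component $C$ is a state $y\in N_s\setminus C$ with $s\in C$.

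**Lemma 3 (Potential).** *For an upward closed family there is $\tau:I\to[0,\infty)$, equal to a constant $\tau_C$ on each component $C$, such that:*

1. *$\tau_C\ge1+\tau(y)$ for every exit $y$ of $C$;*
2. *$\tau(s)\ge1+p^\top\tau$ for every $s$ in no component and every $p\in\mathcal F_s$.*

*Proof.* Collapse each component to a node whose moves are deterministic jumps to the nodes of its exits. A component without exits is terminal. The other states are nodes whose moves are their rows.

No nonempty set of nonterminal nodes is closed under a choice of one move per node. Otherwise, take a recurrent class of that choice, and let $J\subseteq I$ be its preimage. Rows with supports $N_s\cap J$ are available and are irreducible on $J$. So $J$ lies in a component, and the recurrent class is a single collapsed node. But every move leaves such a node, a contradiction.

Thus every nonempty set of nonterminal nodes contains a node all of whose moves leave the set with positive probability. By compactness and finiteness, these probabilities are at least some $\theta\in(0,1]$. Give terminal nodes rank 0, and remove such nodes one at a time, giving them ranks $1,2,\dots$. Every move lowers the rank with probability at least $\theta$. Set
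$$\tau=(2/\theta)^{|I|}\big(1-(\theta/2)^{\mathrm{rank}}\big).$$
After a move from rank $k$, the expectation of $(\theta/2)^{\mathrm{rank}}$ is at least $2(\theta/2)^k$. So the expectation of $\tau$ drops by at least 1. ∎

When a policy $\pi$ is fixed, we drop the action from the notation and write $g=g^\pi$. The family $(\mathcal P_s)$ is upward closed, with $N_s=\operatorname{supp}q_s$, because $q_s(\cdot\,|E)$ minimizes the divergence among rows supported in $E$. On a component $C$, the rows $q_s(\cdot\,|C)$ are feasible and form an irreducible matrix $Q_C$.

**Lemma 4 (Gains of components).** *Fix $\pi$ and a component $C$.*

1. *There are a number $\rho_C$ and a vector $h^0$ with $\rho_C+h^0(s)=r(s)+\sigma^C_s(h^0)$ for $s\in C$.*
2. *The gain $g$ equals a constant $g_C\le\rho_C$ on $C$, and $g(y)\ge g_C$ at every exit.*
3. *If $g_C<\rho_C$, some exit has $g(y)=g_C$.*

*Proof.* (1) Let $W$ be the discounted value on $C$ when nature must use rows supported in $C$. Then $0\le W\le1+Q_CW$. Hence $W(s)-W(s')$ is at most the expected time to reach $s'$ from $s$ under $Q_C$. Take a limit point of $(\lambda\min W,\ W-\min W)$ as $\gamma\to1$.

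(2) By equation (1), $Q_Cg\ge g$ on $C$, so $g$ is constant there. The rows attaining $\sigma_s^C(h^0)$ give gain $\rho_C$, so $g_C\le\rho_C$. For an exit $y\in N_s$, equation (1) and the feasible row $q_s(\cdot\,|C\cup\{y\})$ give $g(y)\ge g_C$.

(3) Suppose every exit has $g(y)>g_C$. Let $m=\min_C(V^\pi_\gamma-h^0)$, attained at $s$. By Fact 1, $\lambda m\to g_C$, and $V^\pi_\gamma(y)-m\to\infty$ at every exit. By inequality (3),
$$h^0(s)+m=r(s)+\gamma m+\gamma\sigma_s(V^\pi_\gamma-m)\ge r(s)+\gamma m+\sigma^C_s(h^0)-o(1).$$
Thus $\lambda m\ge\rho_C-o(1)$, so $g_C\ge\rho_C$. ∎

## Appendix B: Proof of Theorem 1

Fix $\pi$ and choose rows as follows.

- On a component with $g_C=\rho_C$, use rows attaining $\sigma^C_s(h^0)$.
- On any other component, pick an exit $y$ with $g(y)=g_C$ and use $q_s(\cdot\,|C\cup\{y\})$.
- At the remaining states, use rows with $p^\top g=g(s)$.

The resulting matrix $P$ satisfies $Pg=g$. Each of its recurrent classes lies in a component. That component cannot be of the second kind, where every state leads to the exit. So every recurrent class has mean reward $g$, and $P_*r=P_*g=g$. This proves the first claim.

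Choose such a kernel for each $\pi\in\Pi$, and restrict nature to the finitely many rows that occur in these kernels. The restricted model has the same vectors $g^\pi$, and its operator satisfies $\widehat{\mathbf T}\ge\mathbf T$. Fact 2 gives $v^+$ with
$$\mathbf T(tg^*+v^+)\le\widehat{\mathbf T}(tg^*+v^+)=(t+1)g^*+v^+\qquad(t\ge0).\tag{6}$$
For each $(s,a)$, one of the finitely many rows minimizes $p^\top(tg^*+v^+)$ for all large $t$. Call it $p^\circ_{s,a}$. Then
$$r(s,a)+(p^\circ_{s,a})^\top(tg^*+v^+)\le(t+1)g^*(s)+v^+(s)\quad\text{for all large }t.\tag{7}$$
Let $\mathsf P^\circ$ consist of these rows. Iterating (7) shows that, under $\mathsf P^\circ$, any policy collects at most $ng^*+O(1)$ in $n$ steps. ∎

## Appendix C: Proof of Theorem 2

By (6) and Lemma 1, there is $K_0\ge 0$ such that
$$X_n\le K_0,\qquad Y_\lambda\le K_0.\tag{8}$$
This gives the upper bounds. For the lower bounds we construct a subsolution.

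**Lemma 5.** *Fix $\pi$, and let $\tau$ be the potential of $(\mathcal P_s)$. Suppose $h\in\mathbb R^{\mathcal S}$ satisfies*
$$\xi(s):=r(s)+\sigma_s^C(h)-g(s)-h(s)\ge0$$
*at every state $s$ of every component $C$. For $t\ge0$ and $M\ge2\|h\|+2$, put $W=tg+h-M\tau$, and call $W(s)+g(s)-\mathbf T_\pi W(s)$ the loss at $s$.*

1. *The loss is nonpositive if $s$ lies in no component.*
2. *The loss is nonpositive if $s\in C$ and either $N_s\subseteq C$ or $r(s)+\min_{N_s\cap C}h\ge g(s)+h(s)$.*
3. *If $s\in C$ and $N_s\not\subseteq C$, the loss is at most $\ell_\omega(M+t\beta_s)-\xi(s)$, where $\beta_s=\min_{y\in N_s\setminus C}(g(y)-g_C)\ge0$. This holds with $\omega=\sqrt b$, and also with $\omega=b$ if $C$ is not critical for $s$.*

*Proof.* If $s$ lies in no component, equation (1) and Lemma 3 give
$$\sigma_s(W)\ge tg(s)-\|h\|-M\tau(s)+M\ge W(s)+1.$$
This proves part 1, since $r\ge0$ and $g\le1$.

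For $s\in C$, put $w=W-(tg_C-M\tau_C)$. Then $w=h$ on $C$, and $w\ge h+M+t\beta_s$ on $N_s\setminus C$. The loss equals $g(s)+h(s)-r(s)-\sigma_s(w)$. If $N_s\subseteq C$, this is $-\xi(s)$. Since $M\ge2\|h\|$, we always have $\sigma_s(w)\ge\min_{N_s\cap C}h$, which completes part 2. Part 3 is inequality (3), with one constant $L$ for all states. ∎

Take an optimal $\pi$. Let $h=h^0$ on each component and $h=0$ elsewhere, so that $\xi=\rho_C-g_C\ge0$. Choose
$$M=2\|h\|+2+L\sqrt{b(\lambda)}/\lambda.$$
By Lemma 5 and (4), every loss is at most $L\sqrt{b(\lambda)}$. Since $\mathbf T\ge\mathbf T_\pi$, Lemma 1 applies with $u=h-M\tau$ and gives $Y_\lambda\ge-K\sqrt{b(\lambda)}/\lambda$. The same choice with $\lambda=1/n$ gives $X_n\ge-Kn\sqrt{b(1/n)}$. Sharpness was shown in Section 5. ∎

*Proof of Remark 1.* In the first case, the only component is $\mathcal S$, so Lemma 5(2) applies everywhere. In the second, $b(\epsilon)\le K\epsilon$, so $\ell_b(M)=0$ for large $M$. In both cases a fixed $M$ makes every loss nonpositive, and Lemma 1 and (8) apply. ∎

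## Appendix D: Proof of Theorem 3

From now on the divergence is KL. Section 5 exhibits all four types, so it remains to prove the rates.

### D.1 Upper bounds

We choose $h$ so that losses occur only at leaks.

**Lemma 6.** *Fix $\pi$. There is $h$ satisfying the hypothesis of Lemma 5 such that each state $s$ of each component $C$ has one of the following properties:*

*(a) $\xi(s)>0$;*

*(b) $r(s)+\min_{N_s\cap C}h\ge g(s)+h(s)$;*

*(c) $s$ belongs to a worst class $B$ with $N_s\cap B=N_s\cap C$, and each $y\in N_s\setminus C$ forms a leak with $B$ and $s$.*

*Proof.* Set $h=0$ outside the components. If $g_C<\rho_C$, take $h=h^0$ on $C$, and (a) holds.

Suppose $g_C=\rho_C$. For $s\in C$, let $E_s=N_s\cap C$, let $A_s$ be the set of minimizers of $h^0$ on $E_s$, and let $\mathcal F_s$ be the set of rows attaining $\sigma^C_s(h^0)$. Call $s$ *saturated* if some feasible row is supported in $A_s$. In that case $\mathcal F_s$ consists of all such rows, their supports cover $A_s$, and $\sigma^C_s(h^0)=\min_{E_s}h^0$.

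If $s$ is not saturated, then $h^0$ is not constant on $E_s$. We claim that every $p\in\mathcal F_s$ has support $E_s$. If $C$ is critical for $s$, then $p=q_s(\cdot\,|C)$. Otherwise Slater's condition holds, so $p$ minimizes $p^\top h^0+\alpha\,\mathrm{KL}(p\|q_s)$ over $\Delta(E_s)$ for some $\alpha\ge0$. Since $s$ is not saturated, $\alpha>0$, and so $p\propto q_se^{-h^0/\alpha}$ on $E_s$. This proves the claim.

The family $(\mathcal F_s)_{s\in C}$ is therefore upward closed. Let $\tau'$ be its potential from Lemma 3, and put $h=h^0-\zeta\tau'$ on $C$ for a small $\zeta>0$. There are three cases.

*The state $s$ lies in no component of $\mathcal F$.* The directional derivative of a minimum over a compact set gives
$$\sigma^C_s(h)=\sigma^C_s(h^0)-\zeta\max_{p\in\mathcal F_s}p^\top\tau'+o(\zeta).$$
By Lemma 3, $\xi(s)\ge\zeta+o(\zeta)>0$, which is (a).

*The state $s$ lies in a component of $\mathcal F$ and is saturated.* Lemma 3 gives $\tau'\le\tau'(s)$ on $A_s$. For small $\zeta$, the minimum of $h$ on $E_s$ is attained in $A_s$. Hence $\min_{E_s}h\ge\sigma^C_s(h^0)-\zeta\tau'(s)$. This is (b), and it implies $\xi(s)\ge0$.

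*The state $s$ lies in a component $B$ of $\mathcal F$ and is not saturated.* Then $E_s\subseteq B$, where $\tau'$ is constant, so $\xi(s)=0$. Any irreducible matrix $Q$ on $B$ with rows in $\mathcal F$ satisfies $g+h^0=r+Qh^0$. It is thus a worst class with bias $h^0$. Its row at $s$ has support $E_s$, where $h^0$ is not constant. This gives (c). ∎

Take an optimal policy of smallest type, and use this $h$ in Lemma 5. Since $\ell_\omega(m)\to0$, there is $M_1$ such that states with property (a) or (b) have nonpositive loss whenever $M\ge M_1$.

Consider a state with property (c) and $N_s\not\subseteq C$. The leaks listed in (c) are critical exactly when $C$ is critical for $s$. One of them is free exactly when $\beta_s=0$. By (5), the loss at $s$ is bounded according to their largest weight:
$$\begin{array}{c|cccc}\text{weight}&0&1&2&3\\\hline \text{loss}&Le^{-(M+t\beta_s)/L}&Le^{-M/L}&K\dfrac{\log(M+t\beta_s)}{M+t\beta_s}&K\dfrac{\log M}{M}\end{array}\tag{9}$$
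Here $\beta_s>0$ for weights 0 and 2. Only weights up to the type occur.

Apply Lemma 1 with $u=h-M\tau$, together with (8). For the discounted bounds, write $n=1/\lambda$.

- In type 0, $M=M_1$ gives $\|X_n\|,\|Y_\lambda\|=O(1)$.
- In type 1, $M=M_1+L\log n$ gives $\|X_n\|,\|Y_\lambda\|=O(\log n)$.
- In type 2, the same $M$ gives $\|X_n\|=O(\log^2n)$ and $\|Y_\lambda\|=O(\log n)$.
- In type 3, $M=M_1+\sqrt{n\log n}$ gives $\|X_n\|,\|Y_\lambda\|=O(\sqrt{n\log n})$.

### D.2 Discounted lower bounds

**Lemma 7 (Opening a leak).** *Let $(B,Q,s,y)$ be a leak of $\pi$. Put $\omega=\sqrt b$ if it is critical and $\omega=b$ otherwise. Choose $i,j\in\operatorname{supp}p_s$ with $f(i)<f(j)$, and put $d=e_i-e_j$. Let $Q_\delta$ be $Q$ with row $s$ replaced by $p_s+\delta d$.*

1. *For small $\delta>0$, the stationary law $\mu_\delta$ of $Q_\delta$ satisfies $\mu_\delta^\top r\le g(s)-c\delta$.*
2. *There is $c_0>0$ such that, for small $\epsilon$ and $\delta=c_0\omega(\epsilon)$, the row $\tilde p=(1-\epsilon)(p_s+\delta d)+\epsilon e_y$ belongs to $\mathcal P_s$.*

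*Proof.* For small $\delta$, the matrix $Q_\delta$ has the same support as $Q$, and $\mu_\delta(s)$ is bounded away from zero. The equation for $f$ gives
$$\mu_\delta^\top r=g(s)+\mu_\delta^\top(Q_\delta-Q)f=g(s)-\delta\mu_\delta(s)\big(f(j)-f(i)\big).$$
This proves part 1. Since $y\notin B$, for small $\epsilon$ we have
$$\begin{aligned}\mathrm{KL}(\tilde p\|q_s)&=(1-\epsilon)\mathrm{KL}(p_s+\delta d\|q_s)+(1-\epsilon)\log(1-\epsilon)+\epsilon\log\frac\epsilon{q_s(y)}\\&\le\mathrm{KL}(p_s+\delta d\|q_s)-\tfrac12b(\epsilon).\end{aligned}$$
The last divergence is at most $R_s+K\delta$. If the leak is critical, then $p_s=q_s(\cdot\,|B)$, and that divergence equals $R_s+\mathrm{KL}(p_s+\delta d\|p_s)\le R_s+K\delta^2$. A small $c_0$ works in either case. ∎

Let $\widetilde Q$ be $Q$ with row $s$ replaced by $\tilde p$. For every vector $v$, stationarity of $\mu_\delta$ gives
$$\mu_\delta^\top(\widetilde Qv-v)=\epsilon\,\mu_\delta(s)\big(v(y)-(p_s+\delta d)^\top v\big).\tag{10}$$
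Put $D=\|V^\pi_\gamma-g/\lambda\|$. On $B$ we have $V^\pi_\gamma\le r+\gamma\widetilde QV^\pi_\gamma$. Average this with $\mu_\delta$ and use (10). Since $g(y)\ge g(s)$ by (1), we obtain
$$g(s)-\lambda D\le\lambda\mu_\delta^\top V^\pi_\gamma\le g(s)-c\,\omega(\epsilon)+\epsilon\left(\frac{g(y)-g(s)}\lambda+2D\right).$$
Therefore
$$(\lambda+2\epsilon)D\ge c\,\omega(\epsilon)-\epsilon\,\frac{g(y)-g(s)}\lambda.\tag{11}$$

For a free leak, take $\epsilon=\lambda$. This gives $\lambda D\ge c\,\omega(\lambda)$, the claimed order for weights 1 and 3.

For a critical leak, take $\epsilon=\kappa\lambda^2\log(1/\lambda)$. For small $\lambda$, the right side of (11) is at least $(c\sqrt\kappa-\kappa)\lambda\log(1/\lambda)$. A small fixed $\kappa$ gives $D\ge c\log(1/\lambda)$, the claimed order for weight 2.

By Fact 1 and finiteness of $\Pi$, for $\gamma$ near 1 we have $V_\gamma=V^\pi_\gamma$ with $\pi$ optimal. The type of this policy is at least the type of the robust MDP. The discounted orders are nondecreasing in the type, so all the discounted lower bounds follow.

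### D.3 Lower bounds for robust VI in types 1 and 3

By Theorem 2, $X_t=o(t)$. Hence, for large $t$, only conserving actions attain the maximum in $\mathbf T(tg^*+X_t)$. The next lemma transfers the bounds of D.2 to robust VI.

**Lemma 8.** *For large $n$ and $\lambda=1/(n+1)$, we have $\|Y_\lambda\|\le K(1+\|X_n\|)$.*

*Proof.* Put $G(v)=\mathbf T(ng^*+v)-(n+1)g^*$, so that $Y_\lambda=G(\gamma Y_\lambda)$. A conserving action satisfies $\sigma^a_s(v+kg^*)\ge\sigma^a_s(v)+kg^*(s)$ for $k\ge0$. Hence $G(X_t)\ge X_{t+1}$ for $n/2\le t<n$.

Let $m_t=\max_s(X_t-Y_\lambda)(s)$. By (8), $\gamma Y_\lambda\ge X_t-\lambda K_0-\gamma m_t$. Applying $G$ gives
$$m_{t+1}-K_0\le\gamma(m_t-K_0).$$
Let $D=\max_s(-Y_\lambda(s))$. Then $m_{\lceil n/2\rceil}-K_0\le D$, and so
$$D\le\|X_n\|+m_n\le\|X_n\|+K_0+\gamma^{\lfloor n/2\rfloor}D.$$
Since $\gamma^{\lfloor n/2\rfloor}\to e^{-1/2}$ and $Y_\lambda\le K_0$, the lemma follows. ∎

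### D.4 Lower bound for robust VI in type 2

We will use the following observation here and in Appendix E.

**Lemma 9.** *Let $\pi$ be conserving and $\mathsf P\in\mathcal P$. Then $g^*$ is constant on each recurrent class of $\mathsf P^\pi$. If each class has mean reward at least this constant, then $g^\pi_{\mathsf P}\ge g^*$.*

*Proof.* We have $\mathsf P^\pi g^*\ge g^*$. This gives the first claim, and also $\mathsf P^\pi_*r_\pi\ge\mathsf P^\pi_*g^*\ge g^*$. ∎

Assume that every optimal policy has a critical leak. Put $\bar r(s,a)=r(s,a)-g^*(s)$.

**Step 1: a perturbed class for each policy.** For each conserving $\pi$, we find a set $B_\pi$ on which $g^*$ is constant, and irreducible matrices $Q^\pi_\delta$ on $B_\pi$ for $0\le\delta\le\delta_0$, with these properties:

- Their rows have the form $p+\delta d$ with $\|d\|_1\le2$, and their positive entries are at least a fixed $p_{\min}>0$.
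- The stationary mean of $\bar r$ is at most $-c_1\delta$.
- For $\delta>0$, each row is within $\ell_1$ distance $K_1\delta^2/\log(1/\delta)$ of a feasible row.

If $\pi$ is optimal, use Lemma 7. There $\delta=c_0\sqrt{b(\epsilon)}$, so $\epsilon=O(\delta^2/\log(1/\delta))$. If $\pi$ is not optimal, Lemma 9 shows that some feasible kernel has a recurrent class on which $\bar r$ has negative mean. Use that class, with $d=0$. Since $\Pi$ is finite, the positive constants $\delta_0,c_1,K_1,p_{\min}$ can be taken common to all policies, with $c_1\delta_0\le1$.

**Step 2: one set that works against all conserving actions.** Fix $\delta\in(0,\delta_0]$. Define an auxiliary robust MDP by adding an absorbing state $\dagger$ with reward 1. At $s\in\mathcal S$, the actions are $\mathcal A^*(s)$ and the rewards are $\bar r(s,a)+c_1\delta$. Nature may jump to $\dagger$, or use the row at $s$ of any $Q^\pi_\delta$ with $s\in B_\pi$ and $\pi(s)=a$.

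Let $\chi$ be the optimal gain of this model, attained by a policy $\pi$. By Step 1, $\chi\le0$ on $B_\pi$. So the set $Z$ of minimizers of $\chi$ lies in $\mathcal S$, and $\chi\le0$ on $Z$. By Fact 2, there is $v$ such that each pair $s\in Z$, $a\in\mathcal A^*(s)$ has a row $p_{s,a}$ with
$$\bar r(s,a)+c_1\delta+p_{s,a}^\top(t\chi+v)\le(t+1)\chi(s)+v(s)\quad\text{for all large }t.$$
This row must be supported in $Z$. Thus $u=v|_Z$ solves
$$\bar r(s,a)+c_1\delta+p_{s,a}^\top u\le u(s)\qquad(s\in Z,\ a\in\mathcal A^*(s)).\tag{12}$$

We need a solution that is bounded independently of $\delta$. Let $u$ be the pointwise infimum of all nonnegative solutions of (12), which is itself a solution, and put $\bar u=\max u$. Suppose $u>0$ on a nonempty set $J\subseteq Z$. Then some inequality at a state $s\in J$ is an equality and has a row that charges a state $y\notin J$. Otherwise we could lower $u$ slightly on $J$.

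That equality gives $u(s)\le2+\bar u-p_{\min}(\bar u-u(y))$, that is,
$$\bar u-u(y)\le\big(\bar u-u(s)+2\big)/p_{\min}.$$
Start with $J$ consisting of one maximizer, and add such states $y$ until a zero of $u$ is reached. This takes at most $|\mathcal S|$ steps, so $\bar u\le K$ independently of $\delta$.

**Step 3: all small $\delta$ at once.** Choose $\delta_k\to0$ along which the set $Z$ and the choice of rows $p+\delta_kd$ do not change, and the bounded solutions $u_k$ converge to some $u_\infty$. Then $u_\infty$ solves (12) with $\delta=0$.

Fix $k$ with $\|u_k-u_\infty\|\le c_1/4$. For $\delta=\theta\delta_k$ with $\theta\in[0,1]$, put $u^\delta=(1-\theta)u_\infty+\theta u_k$. Each selected row satisfies
$$\begin{aligned}\bar r+(p+\delta d)^\top u^\delta&=(1-\theta)\big[\bar r+p^\top u_\infty\big]+\theta\big[\bar r+(p+\delta_kd)^\top u_k\big]+\delta\,d^\top(u^\delta-u_k)\\&\le u^\delta(s)-c_1\delta/2.\end{aligned}\tag{13}$$

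**Step 4: summation.** Put $\delta_t=\kappa\log t/t$ with $\kappa=c_1/(8K_1)$. Let $t$ be large and $s\in Z$. The maximizing action $a$ in $\mathbf T(\mathbf T^t0)(s)$ is conserving.

Bound $\sigma^a_s$ using a feasible row close to the selected row $p+\delta_td$. We have $\|\mathbf T^t0\|\le t$. Also $(p+\delta_td)^\top g^*=g^*(s)$, because $g^*$ is constant on each $B_\pi$. Therefore
$$X_{t+1}(s)\le\bar r(s,a)+(p+\delta_td)^\top X_t+K_1\frac{t\delta_t^2}{\log(1/\delta_t)}.$$
Since $t\delta_t/\log(1/\delta_t)\to\kappa$, the last term is eventually at most $c_1\delta_t/4$. By (13), the numbers $z_t=\max_Z(X_t-u^{\delta_t})$ satisfy
$$z_{t+1}\le z_t-c_1\delta_t/4+K(\delta_t-\delta_{t+1}).$$
Summing gives $z_n\le-c\log^2n$ for large $n$. The vectors $u^\delta$ are bounded, so $\|X_n\|\ge c\log^2n$. This completes the proof of Theorem 3. ∎

## Appendix E: Proof of Theorem 4

We first record a consequence of Lemma 7.

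**Lemma 10.** *If $(B,Q,s,y)$ is a leak of $\pi$, no vector $h$ satisfies $g^\pi(x)+h(x)\le r(x)+p^\top h$ for all $x\in B$ and all $p\in\mathcal P_x$ supported in $B\cup\{y\}$.*

*Proof.* Apply the inequality to the rows of $\widetilde Q$ and average with $\mu_\delta$. Lemma 7 and (10) give $c\,\omega(\epsilon)\le2\epsilon\|h\|$. This fails for small $\epsilon$, since $\omega(\epsilon)/\epsilon\to\infty$. ∎

**Necessity.** Let $h$ solve (2), and let $\pi$ attain the maximum in it. For any kernel, the rows in a recurrent class of $\pi$ satisfy $p^\top g^*=g^*(s)$, by Lemma 9. So (2) shows that each class has mean reward at least $g^*$, and Lemma 9 shows that $\pi$ is optimal.

If $\pi$ had a free leak, $g^*$ would be constant on $B\cup\{y\}$. Equation (2) would then contradict Lemma 10.

**Sufficiency.** Let $\mathbf Lh(s)$ be the right side of (2) minus $g^*(s)$. This operator is continuous and monotone, and it commutes with adding constants.

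Let $\pi$ be optimal with no free leak, and take $u=h-M_1\tau$ as constructed for $\pi$ in D.1. Only weights 0 and 2 occur in (9), so
$$\mathbf T_\pi(tg^*+u)\ge(t+1)g^*+u-o(1)\qquad(t\to\infty).$$
Evaluating at rows with $p^\top g^*=g^*(s)$ gives $\mathbf Lu\ge u$.

For a conserving action, (7) forces $(p^\circ_{s,a})^\top g^*=g^*(s)$, and hence $\mathbf Lv^+\le v^+$. After subtracting a constant from $u$, we have $u\le v^+$. The sequence $\mathbf L^ku$ is then nondecreasing and bounded above, and its limit solves (2).

**Almost every reward.** Fix $\pi$. Each $g^\pi(x)$ is an infimum of linear functions of $r$, so it is concave and differentiable almost everywhere. Take an interior reward vector at which all these functions are differentiable, and suppose $(B,Q,s,y)$ is a free leak.

Let $C$ be the component containing $B$. If $y\in C$, the vector $h^0$ of Lemma 4 contradicts Lemma 10, because $g_C\le\rho_C$. So $y$ is an exit of $C$.

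Components do not depend on rewards. By Lemma 4, $g^\pi(y)\ge g^\pi(s)$ for all rewards, with equality at $r$. The two gradients at $r$ are therefore equal. The gradient of $g^\pi(s)$ is the stationary law of $Q$, which is supported in $C$. The gradient of $g^\pi(y)$ is $\mathsf P^\pi_*(y,\cdot)$, where $\mathsf P$ is a worst-case kernel from Theorem 1. So, under $\mathsf P^\pi$, the chain started at $y$ reaches $C$ almost surely.

Let $J$ be the set of states that this chain can visit before entering $C$. Use the rows of $\mathsf P^\pi$ on $J$, and the rows $q_x(\cdot\,|C\cup\{y\})$ on $C$. They make $C\cup J$ a recurrent class, which contradicts the maximality of $C$. Since $\Pi$ is finite, for almost every reward function no policy has a free leak. ∎
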